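# The Exact Limit of Transfer from Pre-trained Interpolators under Model and Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning in overparameterized regression often starts from source models that interpolate their own data, with no access to the data themselves. We determine the exact asymptotic minimax risk of this problem for Gaussian designs and an isotropic target. The minimum is over all ways of combining a target sample with many pre-trained minimum-$\ell_2$-norm interpolators (MNIs). Model shift and covariate shift each define an angle. The best interpolator of the target data multiplies the bias of the target-only MNI by the squared sine of their sum, and the sources become useless when the sum reaches a right angle. A tuning-free rule attains this limit: average the source MNIs, rescale, and fine-tune. No other rule improves on it, for any subexponential number of sources and any positive source noise level. The reason is that covariate shift can make the law of an MNI the same, up to exponentially small error, for a whole high-dimensional sphere of coefficients. The exponential scale is sharp in the proportional regime. Without model shift, the limit also disappears if the source labels are noiseless or the sources are trained in sequence.

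## 1 Introduction

A pre-trained model is easier to share than the data behind it. In overparameterized linear regression, the standard pre-trained model is the minimum-$\ell_2$-norm interpolator (MNI). Its variance can be small even though it fits noisy labels exactly [2, 3, 4]. Its bias remains, because it sees only the part of the signal in the span of its samples.

Kim, Kim and Park [1] showed that source MNIs can reduce this bias on a target task. Their Transfer MNI moves a source MNI to the nearest interpolator of the target data, and their ensemble weights several such estimates by cross-validation. They also found that some covariate shifts are a *free lunch*: scaling up a source covariance lowers the variance of transfer and leaves its bias unchanged. Many sources together span the whole parameter space, so one might expect a good ensemble to remove all the bias that is not due to model shift. This leads to the following question.

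> *How much of the bias can be removed by any method that has pre-trained interpolators and a target sample?*

**Related work.** Risk bounds and formulas under distribution shift are known for the source-only MNI [5], the pooled MNI [6], the Transfer MNI [1], and ridge fine-tuning [7]. Shabanzadeh, Wu and Mondelli [10] identify a regime of commuting power-law spectra in which one pre-trained ridge model suffices for the minimax exponent of the joint data. The closest work is by Boharon and Dar [8]. They show that rescaling many source MNIs gives a consistent predictor when the source covariates are isotropic, and they study anisotropic sources empirically. Weights that sum to more than one appear earlier in distributed ridge regression [9]. Our estimator combines this rescaling with the fine-tuning step of [1]. The main contribution here is the matching lower bound over all estimators. Communication lower bounds such as [11] do not apply, because they count bits and our source models are observed exactly.

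The lower bound treats the source covariances as incidental parameters in the sense of Neyman and Scott [13]. Its mechanism resembles the non-identifiability of Gaussian errors-in-variables regression [14]. A Gaussian approximation is not accurate enough here, since its error is multiplied by the number of sources. We reach exponential accuracy by repeating an integration by parts order-$n$ times on shrinking complex domains, a device from analytic stationary phase [15]. The final Gaussian-prior step is standard; see Dicker [12].

**Summary of contributions.**

- We find the exact minimax risk under simultaneous model and covariate shift, both over all estimators and over interpolators of the target data (Theorem 1). This gives a necessary and sufficient condition for positive transfer by any method (Corollary 1).
- We show that covariate shift can conceal the coefficient from $e^{cn}$ source MNIs, where $n$ is the sample size of each source (Theorem 2).
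- We show that more sources, noiseless labels, or sequential training each remove the obstruction (Section 4).

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $\mathrm{TV}$ for total variation distance. Positive constants $c,C$ may depend on the fixed model parameters but not on the dimension or sample sizes.

## 2 Preliminaries

**Task setup.** There are a target task $q=0$ and source tasks $q=1,\dots,Q$, with

$$y^{(q)}=X^{(q)}\beta^{(q)}+\epsilon^{(q)},\qquad \beta^{(q)}\in\mathbb R^p .$$

The target has $n_0$ samples and each source has $n<p$. The rows of $X^{(q)}$ are $N(0,\Sigma^{(q)})$. The noise entries are $N(0,\sigma_0^2)$ for the target and $N(0,\sigma^2)$ for the sources. All rows and noise entries are independent. Source $q$ releases only its MNI,

$$\hat\beta_{\rm M}^{(q)}=X^{(q)\top}\big(X^{(q)}X^{(q)\top}\big)^{-1}y^{(q)} .$$

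**Distribution shift.** As in [1], model shift is measured by a shift-to-signal ratio.

**Assumption 1.** The constants $r,\sigma,\sigma_0>0$, $K>1$ and $\mathrm{SSR}\in[0,1)$ are fixed. The target has $\Sigma^{(0)}=I_p$ and $\|\beta^{(0)}\|\le r$. Each source satisfies

$$\|\beta^{(q)}-\beta^{(0)}\|^2\le \mathrm{SSR}\,\|\beta^{(0)}\|^2,\qquad I_p\preceq\Sigma^{(q)}\preceq KI_p .$$

Thus every source has at least the target's variance in every direction. The excess risk of $\hat\beta$ is $\mathbb E\|\hat\beta-\beta^{(0)}\|^2$.

**Assumption 2.** We let $n,n_0\to\infty$ with

$$h_n:=\frac n{p-n}\to h\in[0,1],\qquad \frac{n_0}{p}\to\phi\in[0,1).$$

This covers $p/n\to\gamma$ for every $\gamma\in[2,\infty]$. The variance of an isotropic source MNI tends to $\sigma^2h$, so $h=0$ is the harmless interpolation regime of [4].

**Definition 1 (Minimax risks).** Let

$$\mathfrak M=\inf_{\hat\beta}\ \sup\ \mathbb E\|\hat\beta-\beta^{(0)}\|^2 .$$

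The supremum is over the coefficients and covariances in Assumption 1. The infimum is over all measurable, possibly randomized, functions of $(X^{(0)},y^{(0)},\hat\beta_{\rm M}^{(1)},\dots,\hat\beta_{\rm M}^{(Q)})$. These may depend on the fixed constants. Let $\mathfrak M_{\rm int}$ be the same quantity under the constraint $X^{(0)}\hat\beta=y^{(0)}$.

**Definition 2 (Shift angles).** Define the covariate-shift ratio and two angles in $[0,\pi/2)$ by

$$\mathrm{CSR}=\Big(\frac{K-1}{K+1+2h}\Big)^2,\qquad \sin^2\omega_{\rm c}=\mathrm{CSR},\qquad \sin^2\omega_{\rm m}=\mathrm{SSR}.$$

The *residual radius* is

$$d_*=r\sin\big(\min\{\omega_{\rm m}+\omega_{\rm c},\ \pi/2\}\big).$$

## 3 Multi-Source Transfer Task and Out-of-Sample Generalization

The **Averaged Transfer MNI (ATM)** averages the source models, fits one scalar on the target data, and then fine-tunes:

$$\bar b=\frac1Q\sum_{q=1}^Q\hat\beta^{(q)}_{\rm M},\qquad
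\tilde\beta=\frac{\langle X^{(0)}\bar b,\,y^{(0)}\rangle}{\|X^{(0)}\bar b\|^2}\,\bar b,$$

$$\hat\beta_{\rm ATM}(\lambda)=\tilde\beta+X^{(0)\top}\big(X^{(0)}X^{(0)\top}+\lambda I\big)^{-1}\big(y^{(0)}-X^{(0)}\tilde\beta\big).$$

For $\lambda=0$ this is the Transfer MNI started from $\tilde\beta$. It interpolates the target data and uses none of the constants in Assumption 1.

### 3.1 Exact Minimax Risk

For $d>0$, let $\mathcal E(d)$ be the unique positive solution of

$$\frac1{\mathcal E}=\frac1{d^2}+\frac{\phi}{\sigma_0^2+\mathcal E}.$$

It is continuous and strictly increasing in $d$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $Qn/p\to\infty$ and $\log Q=o(n)$. Then*

$$\mathfrak M_{\rm int}\ \to\ (1-\phi)\,d_*^2+\frac{\sigma_0^2\phi}{1-\phi},\qquad\qquad \mathfrak M\ \to\ \mathcal E(d_*).$$

*The first limit is attained by $\hat\beta_{\rm ATM}(0)$ and the second by $\hat\beta_{\rm ATM}(p\sigma_0^2/d_*^2)$.*

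The target-only MNI has worst-case risk $(1-\phi)r^2+\sigma_0^2\phi/(1-\phi)+o(1)$. The best possible transfer therefore multiplies its bias by exactly $d_*^2/r^2$. Source selection, cross-validated weights and nonlinear merging cannot lower this worst-case factor. The factor also does not depend on the source noise level $\sigma>0$.

**Corollary 1 (Positive transfer).** *In the setting of Theorem 1, the limits of $\mathfrak M$ and $\mathfrak M_{\rm int}$ are smaller than their values without sources if and only if*

$$\mathrm{SSR}+\mathrm{CSR}<1 .$$

For isotropic sources, [1, Corollary 1] shows that $\mathrm{SSR}<1$ is necessary for the Transfer MNI to help. Corollary 1 gives the threshold for every method under both shifts. For example, $K=8$ and $p=4n$ give $\mathrm{CSR}=(21/29)^2\approx0.52$. More than half of the bias then survives even if every source has the target's coefficient. A model shift of $\mathrm{SSR}=0.48$ removes the entire benefit.

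### 3.2 Covariate Shift Conceals the Coefficient

The lower bound in Theorem 1 rests on a statement about a single source.

**Theorem 2.** *Let $n\to\infty$, $h_n\to h\in[0,1]$ and $\sigma>0$. Fix $t>0$, $K'\in(1,K)$ and a sequence $\eta_n\to0$. Let $\omega_{\rm c}'$ be the angle $\omega_{\rm c}$ computed with $K'$ in place of $K$. There are $c>0$ and probability laws $\mathbb G_n$ on $\mathbb R^p$ with the following property for all large $n$.*

*For every $\beta=\beta_1e_1+\delta$ with $\delta\perp e_1$ and*

$$|\beta_1-t\cos\omega'_{\rm c}|+\big|\|\delta\|-t\sin\omega'_{\rm c}\big|\le\eta_n,$$

*there is a distribution $\pi$ on $\{I_p\preceq\Sigma\preceq KI_p\}$ such that a source with coefficient $\beta$ and covariance $\Sigma\sim\pi$ satisfies*

$$\mathrm{TV}\big(\mathrm{law}(\hat\beta_{\rm M}),\ \mathbb G_n\big)\le e^{-cn}.$$

The law $\mathbb G_n$ does not depend on $\delta$. Hence even $e^{cn/2}$ source MNIs carry a vanishing amount of information about the direction of $\delta$.

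**Remark 1 (The cost of the free lunch).** Every MNI satisfies

$$\|\hat\beta_{\rm M}\|^2=\hat\beta_{\rm M}^\top\beta+\epsilon^\top(XX^\top)^{-1}y. \tag{1}$$

Each pre-trained model is thus a noisy linear measurement of its own coefficient. The last term has mean $\sigma^2\,\mathbb E\operatorname{Tr}(XX^\top)^{-1}$, which the free-lunch shift $\Sigma\mapsto\alpha\Sigma$ divides by $\alpha$. If $\alpha$ varies across sources together with the shape of $\Sigma$, the measurements are confounded. The covariances in our proof are rank-two perturbations of free-lunch covariances $\alpha I_p$. For each $\beta$, they can be confined to an arbitrarily small fixed neighborhood of one matrix, at the cost of a smaller $c$.

## 4 Transfer beyond the Limit

In this section $\mathrm{SSR}=0$, and $\beta$ denotes the common coefficient. We first show that the exponential scale in Theorem 1 is the right one.

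**Theorem 3.** *Let Assumptions 1 and 2 hold with $h>0$. For all large $n$, there is an estimator based only on the source MNIs with*

$$\sup\ \mathbb E\|\hat\beta-\beta\|^2\le C\big(Q^{-c/n}+n^{-1}\big).$$

So for $p\asymp n$, the risk $\mathfrak M$ stays bounded away from zero if $\log Q/n\to0$, and it tends to zero if $\log Q/n\to\infty$.

Next, the limit in Theorem 1 is discontinuous at $\sigma=0$. In that case (1) is an exact linear equation, the same one that underlies circumcenter methods for projections [16].

**Proposition 1 (Noiseless sources).** *If $\sigma=0$ and $Q\ge p$, then almost surely $\beta$ is the minimum-norm solution $x$ of the equations $\hat\beta_{\rm M}^{(q)\top}x=\|\hat\beta_{\rm M}^{(q)}\|^2$, $q=1,\dots,Q$.*

Finally, the obstruction comes from training the sources separately. Set $b_0=0$, and let $b_q$ be the interpolator of source $q$ nearest to $b_{q-1}$. Each source still releases one interpolator. This chain of Transfer MNIs is a block Kaczmarz iteration, as in continual learning [17]. The next bound follows by the usual iterate-averaging argument [18, 19], and we include it for comparison.

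**Proposition 2 (Sequential sources).** *Under Assumption 1 with $p\ge n+2$,*

$$\mathbb E\Big\|\frac1Q\sum_{q=1}^Qb_q-\beta\Big\|^2\le 2K^2\Big[r^2\Big(\frac p{Qn}\Big)^2+\frac{p}{p-n-1}\cdot\frac{\sigma^2p}{Qn}\Big].$$

When $p\asymp n$, sequential training is therefore consistent as soon as $Q\to\infty$. Separate training needs exponentially many sources.

## 5 Conclusion and Future Work

When only pre-trained interpolators are shared, covariate shift has the same worst-case effect as model shift, and the two add as angles. Averaging, rescaling and fine-tuning attains the resulting limit. Going below it with a subexponential number of sources requires more structure, or a change in how sources are trained or what they release.

**Other spectra.** Our results concern Gaussian designs, an isotropic target and sources of bounded condition number. They include harmless interpolation but not the decaying spectra of [2]. The density in Lemma 1 holds for every covariance and may be useful for that extension.

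**The remaining regimes.** We have not determined the limit when $\log Q/n$ tends to a positive constant. The range $1<p/n<2$ is also open, because inequality (7) below can fail there.

## References

[1] Y. Kim, I. Kim, S. Park. Transfer learning for benign overfitting in high-dimensional linear regression. NeurIPS, 2025. arXiv:2510.15337.

[2] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

[3] T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.

[4] V. Muthukumar, K. Vodrahalli, V. Subramanian, A. Sahai. Harmless interpolation of noisy data in regression. *IEEE J. Sel. Areas Inf. Theory*, 2020.

[5] N. Mallinar, A. Zane, S. Frei, B. Yu. Minimum-norm interpolation under covariate shift. ICML, 2024.

[6] Y. Song, K. Gu, N. Dörnemann, S. Bhattacharya, P. Sur. Quantifying the effect of distribution shift on minimum norm interpolation. arXiv:2406.13944.

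[7] Y. Dar, D. LeJeune, R. Baraniuk. The common intuition to transfer learning can win or lose: case studies for linear regression. *SIAM J. Math. Data Sci.*, 2024.

[8] D. Boharon, Y. Dar. Transfer learning of linear regression with multiple pretrained models: benefiting from more pretrained models via overparameterization debiasing. arXiv:2602.16531.

[9] E. Dobriban, Y. Sheng. WONDER: weighted one-shot distributed ridge regression in high dimensions. *JMLR*, 2020.

[10] Y. Shabanzadeh, D. Wu, M. Mondelli. Minimax-optimal scaling laws in ridge regression via transfer learning. arXiv:2610.23337.

[11] J. Duchi, M. Jordan, M. Wainwright, Y. Zhang. Optimality guarantees for distributed statistical estimation. arXiv:1405.0782.

[12] L. Dicker. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*, 2016.

[13] J. Neyman, E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.

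[14] O. Reiersøl. Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 1950.

[15] J. Sjöstrand. *Singularités analytiques microlocales*. Astérisque 95, 1982.

[16] R. Behling, J. Y. Bello Cruz, L.-R. Santos. Circumcentering the Douglas–Rachford method. *Numer. Algorithms*, 2018.

[17] I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.

[18] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

[19] E. Epperly, G. Goldshlager, R. Webber. Randomized Kaczmarz with tail averaging. Preprint, 2024.

[20] G. Hillier, M. Armstrong. The density of the maximum likelihood estimator. *Econometrica*, 1999.

## A Preliminary Lemmas

We use three standard facts.

**(F1) Inverse Wishart laws.** If $Z$ is an $n\times m$ standard Gaussian matrix and $u$ is a unit vector, then $1/u^\top(ZZ^\top)^{-1}u\sim\chi^2_{m-n+1}$. Moreover,

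$$\mathbb E\operatorname{Tr}(ZZ^\top)^{-1}=\frac n{m-n-1},\qquad
\mathbb E\operatorname{Tr}(ZZ^\top)^{-2}=\frac{n(m-1)}{(m-n)(m-n-1)(m-n-3)},$$

for $m>n+1$ and $m>n+3$ respectively.

**(F2) Marchenko–Pastur law.** If $Z$ is an $n_0\times p$ standard Gaussian matrix and $n_0/p\to\phi$, then

$$\sigma_0^2\,\mathbb E\operatorname{Tr}\big(Z^\top Z+(p\sigma_0^2/d^2)I\big)^{-1}\to\mathcal E(d).$$

**(F3) Kantorovich inequality.** If $A\succ0$ has condition number at most $k$, the angle between $x\neq0$ and $Ax$ is at most $\arcsin\frac{k-1}{k+1}$.

### A.1 The Law of a Single-Task MNI

Write $\mathsf S_k(A)$ for the $k$-th elementary symmetric polynomial in the eigenvalues of $A$. The next lemma derives a density from first-order conditions, in the spirit of [20].

**Lemma 1 (Density).** *Let $2\le n<p$, $\Sigma\succ0$ and $\sigma>0$. For $b\ne0$ put*

$$v=b-\beta,\qquad \Pi_b=I-bb^\top/\|b\|^2,\qquad \Sigma_v=(\Sigma^{-1}+vv^\top/\sigma^2)^{-1}.$$

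*The MNI has density*

$$f_{\beta,\Sigma}(b)=\frac{c_{n,p}\,\|b\|^2\,\mathsf S_{n-1}(\Pi_b\Sigma_v\Pi_b)}{\sigma\sqrt{\det\Sigma}\,\big(\sigma^2+v^\top\Sigma v\big)^{\frac{n-1}2}\big(b^\top\Sigma^{-1}b+(b^\top v)^2/\sigma^2\big)^{\frac{p-n+2}2}}, \tag{2}$$

*where $c_{n,p}=|\mathbb S^{n-1}|\,(n-1)!\,(2\pi)^{-(p+n)/2}\,2^{(p-n)/2}\,\Gamma(\frac{p-n}2+1)$. If $I\preceq\Sigma\preceq KI$, then*

$$(1+Kh_n)^{-2}\,\mathsf S_{n-1}(\Sigma)\le \mathsf S_{n-1}(\Pi_b\Sigma_v\Pi_b)\le \mathsf S_{n-1}(\Sigma). \tag{3}$$

*Proof.* Let $G=XX^\top$. Write $\mathsf n_\Sigma$ for the $N(0,\Sigma)$ density and $\mathsf n_\sigma$ for the $N(0,\sigma^2I)$ density in any dimension. The MNI is $X^\top a$ with $a=G^{-1}y$. Given $X$, the vector $a$ has density $\det G\cdot\mathsf n_\sigma(Ga-X\beta)$. For measurable $F\ge0$, Tonelli's theorem gives

$$\mathbb EF(\hat\beta_{\rm M})=\int_{\mathbb R^n}\mathbb E\Big[F(X^\top a)\,\det G\ \mathsf n_\sigma\big(X(X^\top a-\beta)\big)\Big]\,da .$$

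The integrand depends only on $\tau=\|a\|$, because the law of $X$ is invariant under left rotations. Take $a=\tau e_1$, so that $b=\tau x_1$, and let $X'$ hold the other $n-1$ rows. Then $\det G=\tau^{-2}\|b\|^2\det(X'\Pi_bX'^\top)$. Hence

$$f_{\beta,\Sigma}(b)=|\mathbb S^{n-1}|\,\|b\|^2\int_0^\infty \tau^{n-p-3}\,\mathsf n_\Sigma(b/\tau)\,\mathsf n_\sigma(b^\top v/\tau)\,d\tau\ \cdot\ \mathbb E\big[\det(X'\Pi_bX'^\top)\,\mathsf n_\sigma(X'v)\big].$$

The integral is a Gamma integral. For the expectation, use

$$\mathsf n_\Sigma(x)\,\mathsf n_\sigma(x^\top v)=\big(2\pi(\sigma^2+v^\top\Sigma v)\big)^{-1/2}\,\mathsf n_{\Sigma_v}(x)$$

on each row. For rows with covariance $\Sigma_v$, the Cauchy–Binet formula gives $\mathbb E\det(X'\Pi_bX'^\top)=(n-1)!\,\mathsf S_{n-1}(\Pi_b\Sigma_v\Pi_b)$. This proves (2).

By interlacing, $\lambda_{i+2}(\Sigma)\le\lambda_i(\Pi_b\Sigma_v\Pi_b)\le\lambda_i(\Sigma)$. For a list of $N$ numbers that are at least one, $k\mathsf S_k\ge(N-k+1)\mathsf S_{k-1}$. Appending a number at most $K$ therefore multiplies $\mathsf S_k$ by at most $1+Kk/(N-k+1)$. Apply this twice with $k=n-1$ and $N\ge p-2$ to get (3). ∎

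**Lemma 2 (Mean).** *Let $H=X^\top(XX^\top)^{-1}X$, with $I\preceq\Sigma\preceq KI$. Then $\mathbb EH\succeq\frac n{Kp}I$. Under Assumption 2, uniformly in $\Sigma$, we have $\|\mathbb EH\|\le Ch_n$, and the condition number of $\mathbb EH$ is at most $\frac{K+h}{1+h}+o(1)$.*

*Proof.* Write $X=Z\Sigma^{1/2}$ and $G=XX^\top$. Since $G\preceq KZZ^\top$,

$$H\succeq K^{-1}\Sigma^{1/2}Z^\top(ZZ^\top)^{-1}Z\Sigma^{1/2}.$$

The right side has mean $\frac n{Kp}\Sigma$, which proves the first claim.

We may take $\Sigma=\operatorname{diag}(\lambda_j)$. Flipping signs of columns shows that $\mathbb EH$ is diagonal. Let $z_j$ be column $j$ of $Z$, and set

$$G_j=G-\lambda_jz_jz_j^\top,\qquad T_j=\frac{z_j^\top G_j^{-1}z_j}{h_n},\qquad T=\frac{\operatorname{Tr}G^{-1}}{h_n}.$$

The Sherman–Morrison formula gives $H_{jj}/h_n=g(\lambda_jT_j)$, where $g(x)=x/(1+h_nx)$ is increasing and $1$-Lipschitz on $[0,\infty)$. It also gives $0\le\operatorname{Tr}G_j^{-1}-\operatorname{Tr}G^{-1}\le\|G_j^{-1}\|$. Since $G_j$ is independent of $z_j$ and dominates a standard Wishart matrix, (F1) yields

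$$\mathbb E|T_j-T|\le 3h_n^{-1}\big(\mathbb E\operatorname{Tr}G_j^{-2}\big)^{1/2}=O(n^{-1/2}).$$

Let $T_0=\operatorname{Tr}(ZZ^\top)^{-1}/h_n$. Then $T_0/K\le T\le T_0$, and $T_0\to1$ in $L^1$ by (F1). So, with $T'=\max\{T,1/K\}$,

$$\mathbb EH_{jj}/h_n=\mathbb E\,g(\lambda_jT')+o(1).$$

These values are bounded above and away from zero. The ratio $g(Kx)/g(x)$ is decreasing in $x$ and equals $(K+h_n)/(1+h_n)$ at $x=1/K$. The remaining claims follow. ∎

### A.2 Positive Deconvolution

The next lemma says that an analytic law which is more dispersed than the members of an analytic family is a mixture of them, up to exponentially small error.

**Lemma 3.** *Let $P_{n,\theta}$, for $\theta$ near $0\in\mathbb R^k$, and $G_n$ be probability laws on $\mathbb R^k$. Suppose the following.*

1. *On a fixed neighborhood of $0$ they have densities $c_ne^{-n\varphi_n(\theta,y)}$ and $c_n'e^{-n\chi_n(y)}$, with $c_n$ independent of $\theta$. The functions $\varphi_n,\chi_n$ extend holomorphically to a fixed complex neighborhood of the origin and converge uniformly there to $\varphi,\chi$.*

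2. *For some matrices $\Gamma_*\succ\Gamma\succ0$, up to additive constants and terms of order three,*
$$\varphi(\theta,y)=\tfrac12(y-\theta)^\top\Gamma^{-1}(y-\theta),\qquad \chi(y)=\tfrac12y^\top\Gamma_*^{-1}y.$$

3. *For each $\rho>0$ there are $\rho',c>0$ such that $P_{n,\theta}(\|y\|>\rho)+G_n(\|y\|>\rho)\le e^{-cn}$ for all $\|\theta\|\le\rho'$ and large $n$.*

*Then, for any prescribed neighborhood of $0$, there are $c>0$ and probability laws $\pi_n$ supported in it such that, for large $n$,*

$$\mathrm{TV}\Big(\int P_{n,\theta}\,\pi_n(d\theta),\ G_n\Big)\le e^{-cn}.$$

*Proof.* Uniform convergence of holomorphic functions implies local uniform convergence of their derivatives. All neighborhoods and constants below are therefore independent of $n$, once $n$ is large.

**Matching the exponents.** We have $\partial_\theta\nabla_y\varphi(0,0)=-\Gamma^{-1}$. By the implicit function theorem, the equation

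$$\nabla_y\varphi_n(\theta,x)=\nabla\chi_n(x)$$

has a holomorphic solution $\theta=\theta_n(x)$ near $0$, real for real $x$. It converges uniformly to a map of the form $(I-\Gamma\Gamma_*^{-1})x+O(\|x\|^2)$. Define

$$\psi_n(x)=\chi_n(x)-\varphi_n(\theta_n(x),x),\qquad
\Phi_n(x,y)=\varphi_n(\theta_n(x),y)+\psi_n(x)-\chi_n(y).$$

The limit $\psi$ of $\psi_n$ has a critical point at $0$, with Hessian $\Gamma_*^{-1}(\Gamma_*-\Gamma)\Gamma_*^{-1}\succ0$.

Both $\Phi_n$ and $\nabla_y\Phi_n$ vanish on the diagonal $x=y$. Differentiating along the diagonal shows that $\nabla_x\Phi_n=0$ and $\nabla_x^2\Phi_n=\nabla_y^2\Phi_n$ there. At the origin this Hessian tends to $\Gamma^{-1}-\Gamma_*^{-1}\succ0$. Put $z=x-y$. On a small complex neighborhood of the origin, Taylor's formula gives

$$\nabla_x\Phi_n=B_n(x,y)\,z,\qquad |\Phi_n|\le C\|z\|^2,\qquad \operatorname{Re}\Phi_n\ge c\|z\|^2\ \text{ for real }z,$$

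where $B_n$ is symmetric and holomorphic, with bounded inverse.

**Matching the amplitudes.** For a small fixed $\rho_0>0$, let

$$\mu_n(y)=n^{k/2}\int_{z\in\mathbb R^k,\ \|z\|\le\rho_0}e^{-n\Phi_n(y+z,y)}\,dz .$$

This function is holomorphic and uniformly bounded near $0$, and $\mu_n(0)\ge c$. Cauchy's estimate gives $|\mu_n(y)-\mu_n(0)|\le\mu_n(0)/2$ on a smaller neighborhood.

Let $\mathcal D(s)$ be the complex polydisc $\{|x_i|\le s,\ |z_i|\le s\text{ for all }i\}$. Choose $\rho<\rho_0/3$ so small that all the preceding statements hold on a neighborhood of $\mathcal D(4\rho)$, and that $0$ is the unique minimizer of $\psi$ on the real ball $\|x\|\le2\rho$. Then $F_0(x,y)=1/\mu_n(y)$ is holomorphic and bounded on $\mathcal D(4\rho)$. At real points it is bounded below by a positive constant.

Given $F_j$, write

$$F_j(x,y)=F_j(x,x)+z^\top V_j(x,y).$$

To define $V_j$, hold $x$ fixed, switch on the coordinates of $z$ one at a time, and divide the $i$-th increment by $z_i$. By the maximum principle in $z_i$, each component of $V_j$ is bounded on $\mathcal D(s)$ by $2s^{-1}\sup_{\mathcal D(s)}|F_j|$. This division does not shrink the domain. Now set

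$$F_{j+1}=n^{-1}\operatorname{div}_x\big(B_n^{-1}V_j\big),$$

where the divergence is taken at fixed $y$.

For an integer $N$, let $s_j=4\rho-j\rho/N$. Cauchy's estimate gives

$$\sup_{\mathcal D(s_{j+1})}|F_{j+1}|\le\frac{C_1N}{n}\sup_{\mathcal D(s_j)}|F_j|,\qquad 0\le j<N.$$

Take $N=\lfloor\varepsilon n/C_1\rfloor$. Then $|F_j|\le C\varepsilon^j$ on $\mathcal D(3\rho)$ for $j\le N$. For a small enough fixed $\varepsilon$, the function

$$u_n(x)=\sum_{j<N}F_j(x,x)$$

is therefore real and lies between two positive constants on the real ball $\|x\|\le2\rho$.

Fix a real $y$ with $\|y\|\le\rho$, and integrate in $x$ over that ball. We have

$$z^\top V_j\,e^{-n\Phi_n}=-n^{-1}(B_n^{-1}V_j)^\top\nabla_xe^{-n\Phi_n},$$

and $\|z\|\ge\rho$ on the boundary. Integration by parts gives

$$\int F_j(x,y)e^{-n\Phi_n}dx=\int F_j(x,x)e^{-n\Phi_n}dx+\int F_{j+1}(x,y)e^{-n\Phi_n}dx+O(\varepsilon^je^{-cn}).$$

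Sum over $j<N$. The remainder $F_N$ is exponentially small, so, uniformly in $\|y\|\le\rho$,

$$n^{k/2}\int u_n(x)e^{-n\Phi_n(x,y)}dx=\frac{n^{k/2}}{\mu_n(y)}\int e^{-n\Phi_n(x,y)}dx+O(e^{-cn})=1+O(e^{-cn}). \tag{4}$$

In the last step, the domain of integration differs from the one defining $\mu_n$ only where $\|z\|\ge\rho$.

**The mixture.** Draw $x$ with density proportional to $u_n(x)e^{-n\psi_n(x)}$ on $\|x\|\le2\rho$, and let $\pi_n$ be the law of $\theta_n(x)$. Its support lies in the prescribed neighborhood if $\rho$ is small. By (4), on $\|y\|\le\rho$ the mixture density is a constant multiple of $e^{-n\chi_n(y)}(1+O(e^{-cn}))$.

Since $\psi_n\to\psi$ uniformly and $u_n\asymp1$, the law of $x$ puts exponentially small mass outside any fixed neighborhood of $0$. By condition 3, both the mixture and $G_n$ give mass $1-O(e^{-cn})$ to $\|y\|\le\rho$. Their density ratio on that ball is therefore $1+O(e^{-cn})$, which proves the lemma. ∎

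## B Proofs

### B.1 Proof of Theorem 2

Rotate about $e_1$ so that $\delta$ is a positive multiple of $e_2$. The law $\mathbb G_n$ constructed below is invariant under such rotations. We regard $\beta$ as a vector in the plane $U=\operatorname{span}(e_1,e_2)$. It suffices to treat an arbitrary sequence

$$\beta=\beta_n\to\beta_*=t(\cos\omega_{\rm c}',\ \sin\omega_{\rm c}'),$$

since we may choose a nearly worst $\beta$ for each $n$.

We use covariances $\Sigma=\alpha\operatorname{diag}(J,I_{p-2})$, where $J$ is $2\times2$. Dividing $X$ and $y$ by $\sqrt\alpha$ leaves the MNI unchanged. So we may compute with covariance $\operatorname{diag}(J,I)$ and noise variance $s=\sigma^2/\alpha$.

Write the MNI as $b=(b_U,b_\perp)$, and define

$$Y=(m,\zeta)=h_n^{-1}\big(b_U,\ b^\top(b-\beta)\big)\in\mathbb R^3,\qquad v=h_nm-\beta,\qquad w=\zeta-m^\top v .$$

Then $\|b_\perp\|^2=h_nw$. Every law considered here is invariant under rotations of $b_\perp$, so it is enough to match the laws of $Y$. We will apply Lemma 3.

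**The family of covariances.** Put

$$a=\frac1{1+h},\qquad a'=\frac1{K'+h},\qquad
u_+=\frac{\sqrt a\,e_1-\sqrt{a'}\,e_2}{\sqrt{a+a'}},\qquad u_-=\frac{\sqrt{a'}\,e_1+\sqrt a\,e_2}{\sqrt{a+a'}} .$$

Let $J_*=u_+u_+^\top+u_-u_-^\top/K'$, $\alpha_*=\sqrt{KK'}$ and $s_*=\sigma^2/\alpha_*$. All eigenvalues of the corresponding $\Sigma$ lie strictly between $1$ and $K$.

The matrix $A_*=J_*(I+hJ_*)^{-1}$ has eigenvalues $a,a'$ on $u_+,u_-$. Since $\sin\omega'_{\rm c}=(a-a')/(a+a')$,

$$\beta_*=t\,\frac{\sqrt{a'}\,u_++\sqrt a\,u_-}{\sqrt{a+a'}},\qquad A_*\beta_*=t\sqrt{aa'}\,e_1 .$$

The map $A\mapsto A\beta_*$ from symmetric matrices to $\mathbb R^2$ is onto. Fix an affine right inverse passing through $A_*$, and set $J=A(I-hA)^{-1}$. This parametrizes $(J,s)$ analytically by

$$\theta=(A\beta_*,\,s)\quad\text{near}\quad\theta_*=(t\sqrt{aa'},\,0,\,s_*).$$

The point $\theta_*$ plays the role of the origin in Lemma 3. Nearby values of $\theta$ give admissible covariances. Varying $s$ through $\alpha$ is possible because $\sigma>0$.

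**Concentration.** Write $X=[X_U,X_\perp]$ and $b=X^\top\nu$. The interpolation equations give $X_\perp X_\perp^\top\nu=\epsilon-X_Uv$, and $h_nY=[X_U,\epsilon]^\top\nu$. Hence

$$Y=\operatorname{diag}(J,s)^{1/2}\,W\operatorname{diag}(J,s)^{1/2}\binom{\beta-h_nm}{1},\qquad W=h_n^{-1}Z^\top(X_\perp X_\perp^\top)^{-1}Z,$$

where $Z$ is an $n\times3$ standard Gaussian matrix independent of $X_\perp$. By (F1), for each fixed unit vector $u$,

$$u^\top Wu\sim\frac{\chi_n^2/n}{\chi^2_{p-n-1}/(p-n)} .$$

By polarization, $W$ lies in any fixed neighborhood of $I_3$ except with exponentially small probability. The equation for $Y$ determines it continuously from $(W,\theta,h_n,\beta)$, and gives $Y=\theta$ at $(I_3,\theta,h,\beta_*)$. This proves condition 3 for the family.

**The exponent.** Define vectors in $\mathbb R^3$ by

$$P=(J^{1/2}v,\ -\sqrt s),\qquad R=(J^{-1/2}m,\ \zeta/\sqrt s),$$

so that $P^\top R=-w$. The density of $Y$ is a constant times (2) times $w^{(p-4)/2}$. Up to a factor depending only on $n$ and $p$, it equals

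$$\mathcal A_n(\theta,Y)\,\Big(h_n+\frac{\|P\|^2}{w}\Big)^{-n/2}\Big(1+\frac{h_n\|R\|^2}{w}\Big)^{-n/(2h_n)},$$

where

$$\mathcal A_n=\frac{(w+h_n\|m\|^2)\,(\|P\|^2+h_nw)^{1/2}}{\sqrt{s\det J}\ w^2\,(w+h_n\|R\|^2)}\ \sum_{j=0}^2\frac{\binom{p-3}{n-1-j}}{\binom{p-3}{n-1}}\,\mathsf S_j(M).$$

Here $M$ is the restriction of the matrix $\Pi_b\Sigma_{b-\beta}\Pi_b$ in (2) to $\operatorname{span}(e_1,e_2,b)$. It has rank two, and on the orthogonal complement that matrix is the identity.

The binomial ratios tend to $1,h,h^2$. The entries of $M$ are analytic in $(\theta,Y)$ and converge, since in this three-dimensional space $b$ is parallel to $(\sqrt{h_n}\,m,\sqrt w)$. At the base point $w$ tends to a positive number $w_*$, computed below. Thus $\mathcal A_n$ converges uniformly to a nonvanishing holomorphic function on a complex neighborhood of $(\theta_*,\theta_*)$. Condition 1 follows, with

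$$2\varphi=\log\Big(h+\frac{\|P\|^2}w\Big)+\frac1h\log\Big(1+\frac{h\|R\|^2}w\Big).$$

For $h=0$ the second term means $\|R\|^2/w$. In this formula and in the next step, $v,w,P,R$ are evaluated at $(h,\beta_*)$.

**The quadratic term.** Let $g=P+R$. Direct substitution gives

$$g=\operatorname{diag}\big(J^{-1/2}(I+hJ),\ s^{-1/2}\big)\,(Y-\theta). \tag{5}$$

Put $x=\|P\|^2/w$, and split $g$ into components parallel and perpendicular to $P$. From $P^\top R=-w$ we get

$$\|g_\parallel\|^2=\frac{w(x-1)^2}x,\qquad \frac{\|R\|^2}w=\frac1x+\frac{\|g_\perp\|^2}w .$$

When $g_\perp=0$, the derivative of $2\varphi$ in $x$ is $(x-1)/(x(x+h))$. Expanding at $x=1$ and $g_\perp=0$ gives

$$2\varphi=\text{const}+\frac{\frac12\|g_\parallel\|^2+\|g_\perp\|^2}{(1+h)\,w}+O(\|g\|^3),$$

with a constant that depends only on $h$. This has the form required by condition 2. At the base point $\|P\|^2=w$, so the inverse of this quadratic form in $g$ is $(1+h)(wI+PP^\top)$.

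Let $B=A_*(I-hA_*)$. At the base point $A_*v=-B\beta_*$. Transforming by (5), we find

$$\Gamma_{22}=(1+h)\big[w_*B_{22}+(B\beta_*)_2^2\big],\qquad w_*=s_*+\beta_*^\top B\beta_* . \tag{6}$$

**The concealed direction has less variance than a generic one.** We claim that

$$\Gamma_{22}<\frac{w_*}{1+h}. \tag{7}$$

Since $a(1-ha)=(1+h)^{-2}$, by (6) this is equivalent to $w_*[a(1-ha)-B_{22}]>(B\beta_*)_2^2$. The assumption $h\le1$ gives $ha'\le ha\le\frac12$. In the eigenbasis $u_\pm$ we compute

$$a(1-ha)-B_{22}=\frac{a(a-a')\big(1-h(a+a')\big)}{a+a'},\qquad (B\beta_*)_2=\frac{h\,t\,aa'(a-a')}{a+a'},$$

$$w_*>\frac{t^2aa'\big(2-h(a+a')\big)}{a+a'}\ge\frac{t^2aa'}{a+a'} .$$

It therefore suffices that $1-h(a+a')>h^2a'(a-a')$. This is clear for $h=0$. For $h>0$ it follows from $1-h(a+a')\ge h(a-a')$ and $ha'<1$.

**The common law.** Let $D$ be a large constant. Let $\mathbb G_n$ be the law of

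$$b=h_nT\,e_1+\sqrt{h_nV}\,\xi,$$

where $T,V,\xi$ are independent,

$$T\sim N(t\sqrt{aa'},\,D/n),\qquad \log V\sim N(\log w_*,\,D/n),$$

and $\xi$ is uniform on the unit sphere of $e_1^\perp$.

The variable $\eta=\xi_2/\sqrt{h_n}$ has density proportional to $(1-h_n\eta^2)^{(p-4)/2}$, and $ph_n/n=1+h_n$. Thus $(T,\eta,\log V)$ satisfies the requirements on $G_n$ in Lemma 3, with matrix $\operatorname{diag}(D,\frac1{1+h},D)$.

The relations

$$T=m_1,\qquad V=w+h_nm_2^2,\qquad \eta=m_2/\sqrt V$$

define changes of coordinates that are analytic in both directions and converge. So the same requirements hold for the law of $Y$, with some matrix $\Gamma_*$. In the coordinates $(T,\eta,\log V)$, the matrix $\Gamma$ becomes a fixed matrix whose middle diagonal entry is $\Gamma_{22}/w_*$. By (7), this entry is less than $1/(1+h)$. Taking a Schur complement shows that $\Gamma_*\succ\Gamma$ once $D$ is large.

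Lemma 3 now applies and proves the theorem. ∎

### B.2 Proof of Theorem 1

Write $\beta=\beta^{(0)}$ and $X_0=X^{(0)}$.

**Upper bound.** Let $\beta_\parallel$ be the projection of $\beta$ on the line through $\bar b$, and let $\delta=\beta-\beta_\parallel$. We first show that, uniformly over Assumption 1,

$$\mathbb E\|\delta\|^2\le d_*^2+o(1). \tag{8}$$

This is immediate if $\beta=0$ or $\omega:=\omega_{\rm m}+\omega_{\rm c}\ge\pi/2$, so assume otherwise.

The mean of source model $q$ is $(\mathbb EH^{(q)})\beta^{(q)}$. By Lemma 2 and (F3), its angle with $\beta^{(q)}$ is at most $\omega_{\rm c}+o(1)$. The angle between $\beta^{(q)}$ and $\beta$ is at most $\omega_{\rm m}$. Every source mean therefore lies in the circular cone about $\beta$ of half-angle $\omega+o(1)<\pi/2$. Each also has norm at least $ch_n\|\beta\|$, and hence a component along $\beta$ of at least $ch_n\|\beta\|$.

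The cone is convex, so it contains $\mathbb E\bar b$, and $\|\mathbb E\bar b\|\ge ch_n\|\beta\|$. Thus there is a deterministic $\tau\in[0,C/h_n]$ with $\|\tau\,\mathbb E\bar b-\beta\|^2\le d_*^2+o(1)$. Lemma 2 and (F1) give $\mathbb E\|\hat\beta_{\rm M}^{(q)}\|^2\le Ch_n$. By independence,

$$\mathbb E\|\delta\|^2\le\mathbb E\|\tau\bar b-\beta\|^2\le d_*^2+o(1)+\frac C{Qh_n},$$

which proves (8).

Given $\bar b$, the vector $\tilde\beta$ comes from a one-dimensional Gaussian regression with noise variance $\sigma_0^2+\|\delta\|^2$. Hence

$$\mathbb E\|\tilde\beta-\beta_\parallel\|^2\le\frac{\sigma_0^2+r^2}{n_0-2}\to0 .$$

Fine-tuning is a $1$-Lipschitz function of its starting point. We may therefore replace $\tilde\beta$ by $\beta_\parallel$, which is independent of the target data.

Let $S=X_0^\top X_0$. By rotational invariance, the risk given $\bar b$ is

$$\Big(1-\frac{n_0}p\Big)\|\delta\|^2+\frac{\sigma_0^2n_0}{p-n_0-1}\qquad\text{for }\lambda=0,$$

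$$\frac{\lambda^2\|\delta\|^2}{p}\,\mathbb E\operatorname{Tr}(S+\lambda I)^{-2}+\sigma_0^2\,\mathbb E\operatorname{Tr}\big[S(S+\lambda I)^{-2}\big]\qquad\text{for }\lambda>0 .$$

Both expressions are affine in $\|\delta\|^2$ with slope in $[0,1]$. At $\|\delta\|=d_*$ and $\lambda=p\sigma_0^2/d_*^2$, the second equals $\sigma_0^2\,\mathbb E\operatorname{Tr}(S+\lambda I)^{-1}$. Now (8) and (F2) give both upper bounds.

**Reduction to uninformative sources.** Fix $K'\in(1,K)$ and $r'\in(0,r)$, and put

$$\omega_{\rm m}'=\min\{\omega_{\rm m},\ \pi/2-\omega_{\rm c}'\},\qquad \omega'=\omega'_{\rm m}+\omega'_{\rm c},\qquad d=r'\sin\omega' .$$

Draw $\beta=(r'\cos\omega')\,e_1+\delta$, where $\delta$ is centered Gaussian on $e_1^\perp$ with covariance $\frac{d^2}{p-1}I$. The event $\Omega=\{|\|\delta\|-d|\le p^{-1/4}\}$ has probability tending to one. On it, $\|\beta\|\le r$ for large $n$.

For $\delta\in\Omega$, give all sources the same coefficient, defined as follows. Rotate $\beta$ toward $e_1$ by the angle $\omega_{\rm m}'$ in the plane of $e_1$ and $\delta$, and multiply by $\cos\omega'_{\rm m}$. The resulting shift-to-signal ratio is $\sin^2\omega'_{\rm m}\le\mathrm{SSR}$. This coefficient satisfies the hypothesis of Theorem 2 with $t=r'\cos\omega_{\rm m}'$ and $\eta_n=2p^{-1/4}$.

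Draw the source covariances independently from the distribution given by that theorem. The joint law of the source MNIs is then within $Qe^{-cn}=o(1)$ of $\mathbb G_n^{\otimes Q}$ in total variation.

Call the experiment in which the source models have law exactly $\mathbb G_n^{\otimes Q}$ *blind*. For a loss bounded by $4r^2$, the worst-case expected loss in the original problem is at least the expected loss in the blind experiment minus $o(1)$, uniformly over $\delta\in\Omega$. In the blind experiment, the source models are independent of $\delta$ and of the target data.

**Lower bound on $\mathfrak M$.** Projecting an estimator on the ball of radius $r$ does not increase its risk, and it bounds the loss by $4r^2$ on $\Omega$. Apply the reduction and average over $\delta$. The contribution of $\Omega^c$ in the blind experiment is $o(1)$, because the loss is at most $(r+\|\beta\|)^2$, which has bounded second moment. Thus $\mathfrak M+o(1)$ is at least the Gaussian Bayes risk

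$$\sigma_0^2\,\mathbb E\operatorname{Tr}\Big(\tilde X^\top\tilde X+\frac{(p-1)\sigma_0^2}{d^2}I\Big)^{-1},$$

where $\tilde X$ is $X_0$ without its first column. By (F2), this tends to $\mathcal E(d)$.

**Lower bound on $\mathfrak M_{\rm int}$.** Let $\Pi$ be the projection on $\ker X_0\cap e_1^\perp$, which has dimension $p-n_0-1$ almost surely. Every interpolator satisfies

$$\|\hat\beta-\beta\|^2\ge\big\|X_0^\top(X_0X_0^\top)^{-1}\epsilon^{(0)}\big\|^2+\|\Pi\hat\beta-\Pi\beta\|^2 .$$

The first term has mean $\sigma_0^2n_0/(p-n_0-1)$. For the second, project $\Pi\hat\beta$ on the ball of radius $r$ and pass to the blind experiment as above. There, given $X_0$, the centered Gaussian vector $\Pi\beta=\Pi\delta$ is independent of all the observations. The second term therefore contributes at least $d^2(p-n_0-1)/(p-1)-o(1)$.

Finally let $K'\uparrow K$ and $r'\uparrow r$. Then $d\to d_*$, and both lower bounds follow. ∎

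### B.3 Proof of Corollary 1

Without sources, the limits are those of Theorem 1 with $r$ in place of $d_*$. The upper bounds follow by fine-tuning from zero. The lower bounds are the blind calculations above with $\omega'=\pi/2$.

Both limits are strictly increasing in the radius. Finally, $d_*<r$ if and only if $\omega_{\rm m}+\omega_{\rm c}<\pi/2$, which is equivalent to $\sin^2\omega_{\rm m}+\sin^2\omega_{\rm c}<1$. ∎

### B.4 Proof of Theorem 3

The estimator locates a center of symmetry in the far tail of the source models. Let $R_0\le R\le\sqrt n$, where $R_0$ is a large constant. Recall that $n\asymp p\asymp p-n$ here.

**Tail symmetry.** For $R/3\le\|b\|\le3R$ and $v=b-\beta$, the angle between $b$ and $v$ is $O(1/R)$. Hence, uniformly in $\Sigma$,

$$b^\top\Sigma^{-1}b+\frac{(b^\top v)^2}{\sigma^2}=\frac{\|b\|^2\|v\|^2}{\sigma^2}\big(1+O(R^{-2})\big),\qquad
\sigma^2+v^\top\Sigma v=v^\top\Sigma v\,\big(1+O(R^{-2})\big).$$

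Let $\bar f=Q^{-1}\sum_qf_{\beta,\Sigma^{(q)}}$. By (2) and (3),

$$\|b\|^{p-n}\bar f(b)=\Psi(b-\beta)\,e^{O(n/R^2)},\qquad
\Psi(v)=\|v\|^{-(p-n+2)}\sum_qc_q\,(v^\top\Sigma^{(q)}v)^{-\frac{n-1}2},$$

for some $c_q>0$. The function $\Psi$ is even and homogeneous of degree $-(p+1)$. Also $\|\nabla\log\Psi\|\le Cn/R$ on this region.

**Estimating the density.** Take a $1/R$-net of the shell $R/2\le\|b\|\le2R$ with at most $R^{Cn}$ points. Count the source models within distance $1/R$ of each net point.

Stirling's formula gives $c_{n,p}=p^{p/2}e^{O(p)}$, and the unit ball has volume $p^{-p/2}e^{O(p)}$. By (2) and (3), each count has mean at least $QR^{-Cn}$. Suppose $Q\ge R^{C_2n}$ for a large constant $C_2$. By Chernoff's inequality and a union bound, all counts are within a factor two of their means with probability at least $1-1/n$.

For $b$ in the shell, take the count at the nearest net point, divide by $Q$ times the volume of the ball, and multiply by $\|b\|^{p-n}$. Call the result $\hat\Psi(b)$. On the event above,

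$$\log\hat\Psi(b)=\log\Psi(b-\beta)+O(n/R^2)$$

throughout the shell.

**Finding the center.** Let $\hat\beta$ minimize

$$\Delta(x)=\sup_{\|u\|=R}\big|\log\hat\Psi(x+u)-\log\hat\Psi(x-u)\big|$$

over a finite $1/R$-net of the ball $\|x\|\le r$. Return zero if some count vanishes.

Since $\Psi$ is even, $\Delta(x)\le Cn/R^2$ at the net point nearest to $\beta$. For any $x$ in the ball with $\|x-\beta\|=\ell$, take $u$ parallel to $x-\beta$. Homogeneity gives

$$\Delta(x)\ge(p+1)\log\frac{R+\ell}{R-\ell}-\frac{Cn}{R^2}.$$

So $\|\hat\beta-\beta\|\le C/R$ on the event, and the risk is at most $C/R^2$.

Take $R=\min\{\sqrt n,\ Q^{1/(C_2n)}\}$. If this is smaller than $R_0$, the zero estimator already satisfies the stated bound. ∎

### B.5 Proof of Proposition 1

By (1), $\beta$ solves the equations. The case $\beta=0$ is immediate, so let $\beta\ne0$.

For fixed $u\ne0$, the quantity $u^\top\hat\beta_{\rm M}=u^\top H\beta$ is a rational function of $X$. It is not identically zero. If $u^\top\beta\ne0$, choose a row space containing $\beta$. Otherwise, choose one spanned by $u+\beta$ and $n-1$ vectors orthogonal to both $u$ and $\beta$.

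Each source model thus avoids any fixed proper subspace almost surely. By independence, $p$ of them span $\mathbb R^p$, so the solution is unique. ∎

### B.6 Proof of Proposition 2

Let $z_q=b_q-\beta$ and $A_q=\mathbb EH^{(q)}$. By Lemma 2, $aI\preceq A_q\preceq I$ with $a=n/(Kp)$. Put $\nu_q=X^{(q)\top}(X^{(q)}X^{(q)\top})^{-1}\epsilon^{(q)}$. By (F1), $\mathbb E\|\nu_q\|^2\le V:=\sigma^2n/(p-n-1)$. The chain satisfies

$$z_q=(I-H^{(q)})z_{q-1}+\nu_q=(I-A_q)z_{q-1}+\xi_q,\qquad \xi_q=(A_q-H^{(q)})z_{q-1}+\nu_q .$$

The $\xi_q$ are martingale differences. Since $H^{(q)}$ is a projection,

$$\mathbb E\|\xi_q\|^2\le\mathbb E\,z_{q-1}^\top A_qz_{q-1}+V,\qquad
\mathbb E\|z_q\|^2\le\mathbb E\|z_{q-1}\|^2-\mathbb E\,z_{q-1}^\top A_qz_{q-1}+V .$$

Adding these and telescoping gives $\sum_q\mathbb E\|\xi_q\|^2\le r^2+2QV$.

Unrolling the recursion gives $\sum_{q=1}^Qz_q=M_0z_0+\sum_qM_q\xi_q$, with deterministic matrices of norm at most $\sum_{j\ge0}(1-a)^j=1/a$. By orthogonality,

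$$\mathbb E\Big\|\sum_{q=1}^Qz_q\Big\|^2\le a^{-2}(2r^2+2QV).$$

Dividing by $Q^2$ proves the claim. ∎
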